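\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}

\title{Instrumented Common Confounding\\ without Joint Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Many instruments are valid only given a confounder that is measured with error. \citet{tien22} identifies average causal effects in this setting when the instrument is complete for treatment and confounder jointly. With $d_A$ treatment values and $d_U$ confounder values, this takes $d_Ad_U$ instrument values. We introduce symmetric \emph{higher-order bridge functions} and prove identification under a sequence of progressively weaker completeness conditions. Order one contains Tien's theorem. Higher orders use a richer proxy and the joint exogeneity of the instrument for outcome and proxy, which Tien's causal graph implies. In discrete models, $\min\{d_Ad_U,\ d_A+2d_U-1\}$ instrument values generically suffice. We prove that this number is sharp, and that $d_Ad_U$ cannot be improved if joint exogeneity is dropped. With a continuous confounder, completeness for one informative treatment contrast, together with relevance given the confounder, identifies the whole average dose--response function.
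\end{abstract}

\section{Introduction}

The instrumented common confounding (ICC) model of \citet{tien22} has an endogenous treatment $A$, an instrument $Z$ that is exogenous given an unobserved confounder $U$, and a proxy $W$ for $U$. The effect of the treatment on the outcome $Y$ may vary with $U$, and the proxy may affect the outcome. The main result there (theorem 4.1) recovers average effects from any solution $h$ of
\begin{equation}\label{eq:first}
\E[Y-h(A,W)\mid Z]=0 .
\end{equation}
It rests on \emph{joint completeness}: $\E[g(A,U)\mid Z]=0$ must imply $g(A,U)=0$. This asks much of the instrument. Ten treatment levels and ten confounder types call for one hundred instrument values.

Equation \eqref{eq:first} ignores how outcome and proxy move together. We use this information through bridge functions for products of conditional mean outcomes at several treatment levels. These functions solve linear moment equations in observed variables, and they are symmetric in the treatment levels. Symmetry removes false solutions of \eqref{eq:first}. Our main theorem \ref{t:main} identifies average effects under the resulting weaker completeness condition, for variables of any type.

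Two sets of results measure the gain. In discrete models, the required number of instrument values falls from $d_Ad_U$ to
\[
d^*=\min\{d_Ad_U,\ d_A+2d_U-1\},
\]
so from 100 to 29 in the case above. With $d^*$ values, the effect is identified for every outcome function and almost every first stage (theorem \ref{t:upper}). With fewer, no method identifies it generically (theorem \ref{t:lower}). In continuous models, the instrument need only be complete for one contrast whose effect reveals the confounder, and otherwise relevant given the confounder (theorem \ref{t:anchor}). We verify this in a model where \eqref{eq:first} does not determine the effect.

The improvement has a price. We use that the instrument is exogenous for the outcome disturbance and the proxy jointly. This holds in all three causal graphs of \citet{tien22}, but is not a hypothesis of his theorem. We show that no improvement on $d_Ad_U$ is possible when it is dropped. We also need a complete proxy and the existence of the new bridge functions. In discrete models, both follow from the usual rank condition on the proxy.

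Section \ref{s:lit} reviews earlier work and section \ref{s:setup} states the model. The identification results are in section \ref{s:id}. Section \ref{s:ex} contains the sharp threshold and a continuous example. Section \ref{s:conc} concludes, and section \ref{s:proofs} collects the proofs.

\section{Related Literature}\label{s:lit}

ICC combines nonparametric instrumental variables \citep{np03} with proximal learning \citep{miao18,cui24}. Its closest successor is \citet{tien23}, who lets the proxy affect the treatment. That paper requires either that treatment and confounder do not interact in the outcome, or a strictly monotone first stage with common support. We keep the proxy out of the first stage, allow interactions, and use no monotonicity. Our balanced instruments are a nonparametric form of the orthogonalised instruments in its linear model. \citet{dukes25} correct an invalid instrument with a negative control under a stability restriction. \citet{yy26} use two proxies and a valid binary instrument to move from local to population effects. A functional can be identified when the underlying function is not \citep[see][]{st12}, but our results also apply where the functional varies across the solutions of \eqref{eq:first}.

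The idea of multiplying the outcome by one bridge function to obtain the next is due to \citet{msu24}. They recover moments of latent treatment effects for a binary treatment that is unconfounded given $U$, with a proxy that does not affect the outcome. Their rank condition identifies the average effect at the first step, and each later step separately. Here the individual steps are underdetermined, and symmetry across steps identifies the average effect itself. Labelling a latent variable by an identified eigenvalue, which lies behind theorem \ref{t:anchor}, is familiar from \citet{hs08}, \citet{kp14} and \citet{deaner22}.

For finite supports, the equations of section \ref{s:finite} form a rectangular multiparameter eigenvalue problem \citep{bss07,hkp22}. Our linear system corresponds to its block Macaulay matrix \citep{vdm26}. \citet{jlv23} use a similar lift to symmetric tensors to find rank-one elements of a subspace. The polynomial multiplication pencil and the binomial count of solutions in lemma \ref{l:alg} come from the eigenvalue literature, although we prove all that we use. Generic identification is understood as in \citet{amr09}. We are not aware of an earlier result that gives an additive order condition for ICC with unrestricted interactions, or a matching lower bound.

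\section{Setup}\label{s:setup}

We observe $(Y,A,Z,W)$, with $Y$ real. All variables, including $U$, take values in standard Borel spaces. Given a base measure $\mu_A$ and a nonzero contrast function $\pi$, the target is
\[
J=\E\int Y(a)\pi(a)\,d\mu_A(a).
\]

\begin{assumption}[Common Confounding Model]\label{a:icc}\leavevmode
\begin{enumerate}
\item Outcome: $Y=Y(A)$ and $Y(a)=k_0(a,U)+\varepsilon$, where $k_0(A,U)$ and $\varepsilon$ are square integrable and $\E[\varepsilon\mid Z,U]=0$.
\item Proxy exclusion: $W\CI(A,Z)\mid U$.
\item Overlap: $|\pi|\mu_A\otimes P_U$ is a finite measure, integrates $|k_0|$, and is absolutely continuous with respect to $P_{A,U}$.
\end{enumerate}
\end{assumption}

This is the model of \citet[section 4]{tien22} without its relevance conditions. Part 3 is implicit there, since otherwise an element of $L_2(A,U)$ has no well-defined integral against $\pi$. The treatment may depend on $\varepsilon$ given $U$.\footnote{Tien's assumption 3.1 prints $Y(a)\CI(A,Z)\mid U$. His text, graphs and section 4 allow an endogenous treatment and impose $Y(a)\CI Z\mid U$. We follow that reading.}

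\begin{assumption}[Requirements for Higher Orders]\label{a:joint}\leavevmode
\begin{enumerate}
\item Joint exogeneity: $\E[\varepsilon\mid Z,U,W]=\E[\varepsilon\mid U,W]$.
\item Proxy completeness: for bounded $c$, $\E[c(U)\mid W]=0$ implies $c(U)=0$.
\end{enumerate}
\end{assumption}

Call a model \emph{graphical} if there is a further unobservable $\tilde U$ such that $Z$, $W$ and $\tilde U$ are independent given $U$, $A$ is a function of $(Z,U,\tilde U)$, and $\varepsilon$ is a function of $(W,U,\tilde U)$. This is figure 1 of \citet{tien22}. A graphical model has $(\varepsilon,W)\CI Z\mid U$, so it satisfies joint exogeneity. In particular, the proxy may still affect the outcome.

\subsubsection*{Notation}
Let $A_1,A_2,\dots$ be copies of $A$, independent of each other and of everything else, and let $\bA_j=(A_1,\dots,A_j)$. A bar averages out the proxy:
\[
\bar f(\cdot,u)=\int f(\cdot,w)\,P(dw\mid u),
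\]
with value zero where the integral does not converge absolutely. For a function $f$ of the treatment and of $X\in\{W,U\}$, put $\Lambda(f)=\E\int f(a,X)\pi(a)\,d\mu_A(a)$. Then $J=\Lambda(k_0)$, and $\Lambda(f)=\Lambda(\bar f)$ when $X=W$.

\section{Identification with Higher-Order Bridge Functions}\label{s:id}

\subsection{Symmetric Bridge Functions}

The product of $Y$ with a function of $W$ picks up the direct effect of the proxy. We remove it with the \emph{balanced instruments}
\[
\B=\{q\text{ bounded}:\ \E[q(Z)\mid W]=0\},
\]
a set that the observed distribution determines.

\begin{lemma}\label{l:transfer}
Let assumption \ref{a:icc} hold and $f\in L_2(A,W)$. Then
\[
\E[Y-f(A,W)\mid Z]=\E[k_0(A,U)-\bar f(A,U)\mid Z].
\]
If assumption \ref{a:joint} also holds, then $\B=\{q\text{ bounded}:\E[q(Z)\mid U]=0\}$, and for $q\in\B$ and $\ell\in L_2(W)$,
\[
\E[q(Z)\{Y\ell(W)-f(A,W)\}]=\E[q(Z)\{k_0(A,U)\bar\ell(U)-\bar f(A,U)\}].
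\]
\end{lemma}

Multiplication by $Y$ thus acts as multiplication by $k_0$, and we can iterate it. Fix $r\in\{1,2,\dots,\infty\}$ and $X\in\{W,U\}$. An \emph{array of order $r$ on $X$} is a sequence of measurable functions $f_j(a_1,\dots,a_j,x)$, indexed by the positive integers $j\le r$, each symmetric in $a_1,\dots,a_j$. We require that $\Lambda(f_1)$ converges absolutely, and that $f_j$ is square integrable at the arguments
\begin{equation}\label{eq:args}
(\bA_{j-1},A,X)\quad\text{and, if }j<r,\quad(\bA_j,X).
\end{equation}

\begin{assumption}[Bridge Functions of Order $r$]\label{a:bridge}
There is an array $h^0$ of order $r$ on $W$ such that, for every $j$,
\[
\bar h^0_j(a_1,\dots,a_j,u)=k_0(a_1,u)\cdots k_0(a_j,u)
\]
almost surely at the arguments \eqref{eq:args} with $X=U$.
\end{assumption}

For $r=1$ this is Tien's bridge assumption. Let $\mathbb H_r^{\rm obs}$ be the set of arrays $h$ of order $r$ on $W$ that solve
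\begin{align}
\E[Y-h_1(A,W)\mid Z]&=0,\label{eq:obs1}\\
\E[q(Z)\{Yh_j(\bA_j,W)-h_{j+1}(\bA_j,A,W)\}\mid\bA_j]&=0\qquad(q\in\B,\ 1\le j<r).\label{eq:obs2}
\end{align}
These equations are linear in $h$ and involve only the observed distribution. Their latent counterpart, for an array $g$ on $U$, is
\begin{align}
\E[g_1(A,U)\mid Z]&=0,\label{eq:lat1}\\
\E[q(Z)\{k_0(A,U)g_j(\bA_j,U)-g_{j+1}(\bA_j,A,U)\}\mid\bA_j]&=0\qquad(q\in\B,\ 1\le j<r).\label{eq:lat2}
\end{align}

\begin{lemma}\label{l:obs}
Let assumptions \ref{a:icc} and \ref{a:bridge} hold, and assumption \ref{a:joint} if $r\ge2$. Then $h^0\in\mathbb H_r^{\rm obs}$. For any $h\in\mathbb H_r^{\rm obs}$, the array $g=\bar h-\bar h^0$ solves \eqref{eq:lat1}--\eqref{eq:lat2}.
\end{lemma}

\begin{assumption}[Completeness of Order $r$]\label{a:comp}
If an array $g$ of order $r$ on $U$ solves \eqref{eq:lat1}--\eqref{eq:lat2}, then $g_1(A,U)$ is almost surely a function of $U$.
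\end{assumption}

Joint completeness implies completeness of order one. By truncation of arrays, completeness of one order implies completeness of every higher order.

\begin{theorem}\label{t:main}
Let assumptions \ref{a:icc}, \ref{a:bridge} and \ref{a:comp} hold for some $r$, and assumption \ref{a:joint} if $r\ge2$. Then $\mathbb H_r^{\rm obs}$ is nonempty, and every $h\in\mathbb H_r^{\rm obs}$ satisfies
\[
J=\E\int h_1(a,W)\pi(a)\,d\mu_A(a).
\]
\end{theorem}

The case $r=1$ contains theorem 4.1 of \citet{tien22}. The remaining sections show how much weaker assumption \ref{a:comp} becomes as $r$ grows.

\subsubsection*{Comment on Symmetry}
Without symmetry, the new equations would add nothing. Any solution $g_1$ of \eqref{eq:lat1} could be continued by $g_2(a_1,a_2,u)=g_1(a_1,u)k_0(a_2,u)$. With symmetry, one function $g_2$ must satisfy \eqref{eq:lat2} in both treatment arguments, and this restricts $g_1$.

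\subsection{Completeness for a Single Contrast}

We next give a sufficient condition that does not mention arrays. Let $\N$ be the set of measurable $g$ such that $g(A,U)$ and $g(A_1,U)$ are integrable and $\E[q(Z)g(A,U)]=0$ for all $q\in\B$.

\begin{assumption}[Informative Contrast]\label{a:anchor}
$P_{A,U}\ll P_A\otimes P_U$, and $k_0(A_1,U)$ is square integrable. For some bounded $\R^m$-valued function $\rho$ of the treatment, with $\tau(u)=\E[\rho(A_1)k_0(A_1,u)]$, the following hold.
\begin{enumerate}
\item Completeness for the contrast: $\E[\rho(A_1)g(A_1,U)\mid U]=0$ for all $g\in\N$.
\item Tails: $\E\exp(c\|\tau(U)\|)<\infty$ for some $c>0$.
\item Conditional relevance: if $g\in L_2(A,U)$ and $\E[q(Z)g(A,U)\mid\tau(U)]=0$ for all $q\in\B$, then $g(A,U)$ is a function of $U$.
\end{enumerate}
\end{assumption}

The leading case is $\tau(u)=k_0(1,u)-k_0(0,u)$ for two common treatment levels. If $\tau$ is injective, part 3 only asks that the balanced instruments be relevant for $A$ when $U$ is held fixed.

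\begin{theorem}\label{t:anchor}
Assumptions \ref{a:icc} and \ref{a:anchor} imply completeness of order $\infty$.
\end{theorem}

The unobserved effect $\tau(U)$ can therefore serve as a control variable for all other contrasts.

\subsection{Finitely Many Confounder Values}\label{s:finite}

If $U$ is finite, we can also work with factorised bridge functions. A \emph{product solution} is a finite family $(\ell_i,\lambda_i)$, with $\ell_i$ bounded, $\sum_i\ell_i=1$, $\lambda_i\in L_2(A)$ and $\int|\lambda_i\pi|\,d\mu_A<\infty$, such that
\[
\E\Big[Y-\sum_i\ell_i(W)\lambda_i(A)\Big]=0,\qquad
\E[q(Z)\ell_i(W)\{Y-\lambda_i(A)\}]=0\quad\text{for all $i$ and }q\in\B.
\]
These equations are nonlinear, but they need completeness only on a small class of functions.

\begin{assumption}[Restricted Completeness]\label{a:restr}
If $g(a,u)=\ell(u)\{\lambda(a)-k_0(a,u)\}$ belongs to $\N$, with $\lambda\in L_2(A)$, then $g(A,U)$ is a function of $U$.
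\end{assumption}

\begin{theorem}\label{t:product}
Let assumptions \ref{a:icc} and \ref{a:joint} hold, with $U$ finite and each $k_0(\cdot,u)\in L_2(A)$. Then some product solution satisfies
\[
J=\sum_i\E[\ell_i(W)]\int\lambda_i\pi\,d\mu_A .
\]
Under assumption \ref{a:restr}, every product solution does.
\end{theorem}

\section{Discrete and Nonparametric Examples}\label{s:ex}

\subsection{Discrete model}

Let $A,Z,U,W$ take $d_A,d_Z,d_U,d_W$ values, with $d_A,d_U\ge2$ and $d_W\ge d_U$, and let $\mu_A$ be counting measure. The parameter is $\theta=(p,M,k_0)$, where
\[
p(z,a,u)=P(Z=z,A=a,U=u)>0,\qquad M(u,w)=P(W=w\mid U=u)>0,
\]
and $M$ has rank $d_U$. Proxy completeness and assumption \ref{a:bridge}, for every $r$, then hold automatically. ``Almost every'' refers to Lebesgue measure on the free coordinates.

The distribution of $\varepsilon$ is a nuisance parameter. We say that $J$ is \emph{identified at $\theta$} if two models have the same $J$ whenever both satisfy assumptions \ref{a:icc} and \ref{a:joint}, they have the same observed distribution, and the first has parameter $\theta$. The second model need not be generic, and its number of confounder values is unrestricted.

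\begin{theorem}\label{t:upper}\leavevmode
\begin{enumerate}
\item If $d_Z\ge d^*=\min\{d_Ad_U,\ d_A+2d_U-1\}$, then for every $(M,k_0)$ and almost every $p$, $J$ is identified at $\theta$.
\item If $r$ is finite and $d_Z\ge2d_U+(d_A-1)\lceil d_U/r\rceil$, then completeness of order $r$ holds for almost every $\theta$.
\end{enumerate}
\end{theorem}

At $r=d_U$ the bound in part 2 equals $d_A+2d_U-1$. So the linear equations of theorem \ref{t:main} attain $d^*$, at order one or at order $d_U$. Lower orders already help. For $d_A=d_U=10$, orders 2, 5 and 10 need at most 65, 38 and 29 instrument values. Part 1 also covers special outcome functions, such as those with no treatment effect.

\begin{theorem}\label{t:lower}
Fix any $\pi\ne0$.
\begin{enumerate}
\item If $d_Z\le d_A+2d_U-3$, then at almost every $\theta$, $J$ is not identified.
\item If $d_Z=d_A+2d_U-2$ and $d_A\ge3$, then at every $\theta$ in some nonempty open set, $J$ is not identified.
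\item If $d_Z<d_Ad_U$, then for almost every $(p,M)$ there is a $k_0$ at which $J$ is not identified.
\item If $d_Z<d_Ad_U$ and joint exogeneity is dropped, then at almost every $\theta$, $J$ is not identified, even when $Y(a)\CI Z\mid U$ is imposed.
\end{enumerate}
Parts 1--3 remain true when only graphical models are admitted.
\end{theorem}

Parts 1 and 2 cover all $d_Z<d^*$. Hence \emph{$J$ is identified at almost every $\theta$ if and only if $d_Z\ge d^*$}, and the full independence restrictions of the graph do not lower this threshold. It is below $d_Ad_U$ exactly when $(d_A-2)(d_U-1)\ge2$, so there is no gain for a binary treatment. Part 3 shows that the null set in theorem \ref{t:upper}.1 must depend on $k_0$. Part 4 shows that Tien's count is optimal under his hypotheses alone.

\subsection{Nonparametric model}

Let $U,\nu,\zeta,\eta$ be standard normal and $D$ uniform on $\{0,1,2\}$, all independent. The proxy is $W=U+\nu$. The instrument $Z=(S,D)$ consists of a confounded score $S=U+\zeta$ and a programme arm. The arms offer no treatment, a standard dose, and a dose that responds to the score:
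\[
A=\begin{cases}0,&D=0,\\ 1\{\eta<U\},&D=1,\\ S+U+\eta,&D=2.\end{cases}
\]
Let $\varepsilon$ be any centred, square-integrable function of $(\nu,\eta)$. This allows an endogenous treatment and a direct effect of the proxy. Let $k_0(a,u)=\sum_{i=0}^I\beta_i(a)u^i$, where the $\beta_i$ are measurable and polynomially bounded, and $k_0(1,u)-k_0(0,u)$ is affine and nonconstant. Take $\mu_A$ to be Lebesgue measure plus unit atoms at 0 and 1.

\begin{theorem}\label{t:example}
In this model, theorem \ref{t:main} applies with $r=\infty$ to every bounded $\pi$ of compact support. Joint completeness fails, and for $\pi=1_{[2,3]}$ the solutions $h$ of \eqref{eq:first} give every real value of $\Lambda(h)$.
\end{theorem}

The functional forms serve only to verify the assumptions. Equations \eqref{eq:obs1}--\eqref{eq:obs2} do not use them.

\section{Concluding Remarks}\label{s:conc}

The causal graph behind ICC carries more identifying information than the first bridge equation extracts. Symmetric bridge functions make that information available through linear moment restrictions. In discrete models they replace a multiplicative requirement on the instrument by an additive one that is best possible.

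Our results concern identification only. The linear systems grow quickly with the order, and we do not study their estimation. With a continuous confounder, the existence of higher-order bridge functions is a real restriction on the smoothness of $k_0$. Finally, the counterexamples of theorem \ref{t:lower} use a widely dispersed disturbance, so particular disturbance distributions may permit identification below $d^*$.

\begin{thebibliography}{99}\small
\bibitem[Allman et~al.(2009)]{amr09} E.~Allman, C.~Matias and J.~Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37, 2009.
\bibitem[Borcea et~al.(2007)]{bss07} J.~Borcea, B.~Shapiro and M.~Shapiro. On eigenvalues of rectangular matrices. arXiv:0711.3609, 2007.
\bibitem[Cui et~al.(2024)]{cui24} Y.~Cui, H.~Pu, X.~Shi, W.~Miao and E.~Tchetgen Tchetgen. Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119, 2024.
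\bibitem[Deaner(2022)]{deaner22} B.~Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815, 2022.
\bibitem[Dukes et~al.(2025)]{dukes25} O.~Dukes, D.~Richardson, Z.~Shahn, J.~Robins and E.~Tchetgen Tchetgen. Using negative controls to identify causal effects with invalid instrumental variables. \emph{Biometrika}, 2025. arXiv:2204.04119.
\bibitem[Hochstenbach et~al.(2022)]{hkp22} M.~Hochstenbach, T.~Ko\v sir and B.~Plestenjak. Numerical methods for rectangular multiparameter eigenvalue problems, with applications to finding optimal ARMA and LTI models. arXiv:2212.01867, 2022.
\bibitem[Hu and Schennach(2008)]{hs08} Y.~Hu and S.~Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 2008.
\bibitem[Johnston et~al.(2023)]{jlv23} N.~Johnston, B.~Lovitz and A.~Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. \emph{Proceedings of FOCS}, 2023.
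\bibitem[Kuroki and Pearl(2014)]{kp14} M.~Kuroki and J.~Pearl. Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101, 2014.
\bibitem[Mazaheri et~al.(2024)]{msu24} B.~Mazaheri, C.~Squires and C.~Uhler. Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225, 2024.
\bibitem[Miao et~al.(2018)]{miao18} W.~Miao, Z.~Geng and E.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 2018.
\bibitem[Newey and Powell(2003)]{np03} W.~Newey and J.~Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 2003.
\bibitem[Severini and Tripathi(2012)]{st12} T.~Severini and G.~Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170, 2012.
\bibitem[Tien(2022)]{tien22} C.~Tien. Instrumented common confounding. arXiv:2206.12919, 2022.
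\bibitem[Tien(2023)]{tien23} C.~Tien. Relaxing instrument exogeneity with common confounders. arXiv:2301.02052, 2023.
\bibitem[Vermeersch and De~Moor(2026)]{vdm26} C.~Vermeersch and B.~De~Moor. Solving multivariate polynomial systems and rectangular multiparameter eigenvalue problems with MacaulayLab. arXiv:2605.20884, 2026.
\bibitem[Yao and Yin(2026)]{yy26} Z.~Yao and G.~Yin. Bridging local and population causal effects: a proximal instrumental variable approach. arXiv:2609.22383, 2026.
\end{thebibliography}

\section{Proofs}\label{s:proofs}

\subsection{Proofs of the identification results}

\begin{proof}[Proof of lemma \ref{l:transfer}]
Proxy exclusion gives $\E[f(A,W)\mid A,Z,U]=\bar f(A,U)$. Together with $\E[\varepsilon\mid Z]=0$, this proves the first identity. It also gives $\E[q(Z)\mid W]=\E[\E[q(Z)\mid U]\mid W]$, so the description of $\B$ follows from proxy completeness.

Conditioning on $(A,Z,U)$ gives $\E[q(Z)k_0(A,U)\ell(W)]=\E[q(Z)k_0(A,U)\bar\ell(U)]$. With $m(U,W)=\E[\varepsilon\mid U,W]$, joint exogeneity and $W\CI Z\mid U$ give
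\[
\E[q(Z)\varepsilon\ell(W)]=\E\big[\E[q(Z)\mid U]\,\E[m(U,W)\ell(W)\mid U]\big]=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{l:obs}]
By Jensen's inequality, $\bar h$ is an array on $U$ whenever $h$ is an array on $W$. Apply lemma \ref{l:transfer} at almost every value $\ba$ of $\bA_j$, with $\ell=h_j(\ba,\cdot)$ and $f=h_{j+1}(\ba,\cdot,\cdot)$. It shows that $h\in\mathbb H_r^{\rm obs}$ if and only if $\E[k_0(A,U)-\bar h_1(A,U)\mid Z]=0$ and $\bar h$ solves \eqref{eq:lat2}. For $h^0$, all the integrands vanish. The second claim follows by subtraction.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:main}]
By lemma \ref{l:obs} and assumption \ref{a:comp}, $\bar h_1(A,U)-k_0(A,U)=c(U)$ almost surely for some $c$. By \eqref{eq:lat1}, $\E c(U)=0$. By overlap, $\bar h_1-k_0=c$ also holds almost everywhere for $|\pi|\mu_A\otimes P_U$. Hence $\Lambda(h_1)-J=\E[c(U)]\int\pi\,d\mu_A=0$.
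\end{proof}

\begin{proof}[Proof of theorem \ref{t:anchor}]
Let $g$ be an array of order $\infty$ that solves \eqref{eq:lat1}--\eqref{eq:lat2}. For bounded functions $\psi_1,\dots,\psi_j$ of the treatment, define
\begin{align*}
g_j[\psi_1,\dots,\psi_j](u)&=\E[\psi_1(A_1)\cdots\psi_j(A_j)\,g_j(\bA_j,u)],\\
H(a,u)&=\E[\psi_1(A_1)\cdots\psi_j(A_j)\,g_{j+1}(\bA_j,a,u)].
\end{align*}
Multiply \eqref{eq:lat2} by $\prod_l\psi_l(A_l)$ and take expectations. This gives
\begin{equation}\label{eq:inN}
H-k_0\,g_j[\psi_1,\dots,\psi_j]\in\N,
\end{equation}
where integrability follows from the Cauchy--Schwarz inequality. Assumption \ref{a:anchor}.1 turns \eqref{eq:inN} into $g_{j+1}[\psi_1,\dots,\psi_j,\rho_i]=\tau_i\,g_j[\psi_1,\dots,\psi_j]$ for each coordinate $i$. By induction, for any monomial $T=\tau_{i_1}\cdots\tau_{i_j}$ and bounded $\psi$,
\begin{equation}\label{eq:ind}
g_{j+1}[\psi,\rho_{i_1},\dots,\rho_{i_j}]=T\,g_1[\psi]\qquad P_U\text{-almost everywhere}.
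\end{equation}

Now take $\psi_l=\rho_{i_l}$ in \eqref{eq:inN}. Since $g_1\in\N$, we have $g_1[\rho_{i_1}]=0$, and so $g_j[\rho_{i_1},\dots,\rho_{i_j}]=0$ by \eqref{eq:ind}. Thus $H\in\N$. By the symmetry of $g_{j+1}$, the left side of \eqref{eq:ind} equals $\E[\psi(A_1)H(A_1,u)]$. Let $\psi$ run through the indicators of a countable generating algebra. Then $H=Tg_1$ almost everywhere for $P_A\otimes P_U$, and hence for $P_{A,U}$. Therefore
\[
\E[q(Z)g_1(A,U)T(U)]=0
\]
for all $q\in\B$ and all monomials $T$, including $T=1$.

The signed measure $C\mapsto\E[q(Z)g_1(A,U)1\{\tau(U)\in C\}]$ thus has vanishing moments. Its variation has an exponential moment, by assumption \ref{a:anchor}.2 and the Cauchy--Schwarz inequality. Its Fourier transform is then real analytic on $\R^m$ with zero Taylor series, so the measure is zero. This says that $\E[q(Z)g_1(A,U)\mid\tau(U)]=0$, and assumption \ref{a:anchor}.3 completes the proof.
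\end{proof}

\begin{proof}[Proof of theorem \ref{t:product}]
Label the values of $U$ as $1,\dots,d_U$. The map $\ell\mapsto\bar\ell$ from bounded functions to $\R^{d_U}$ is onto. Otherwise some nonzero $c(U)$ would be orthogonal to every $\ell(W)$, contrary to proxy completeness. Choose $\ell_i$ with $\bar\ell_i(u)=1\{u=i\}$ for $i<d_U$, and put $\ell_{d_U}=1-\sum_{i<d_U}\ell_i$. With $\lambda_i=k_0(\cdot,i)$, lemma \ref{l:transfer} shows that this is a product solution. It satisfies the formula for $J$.

For any product solution, lemma \ref{l:transfer} gives $\bar\ell_i(\lambda_i-k_0)\in\N$. By assumption \ref{a:restr}, each of these is a function of $U$. So is their sum $\sum_i\bar\ell_i\lambda_i-k_0$, which has mean zero. Conclude as in the proof of theorem \ref{t:main}.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:example}]
Assumptions \ref{a:icc} and \ref{a:joint}.1 hold by construction. Convolution with the normal density is injective on $L_1(\R)$, so $W$ and $S$ are each complete for integrable functions of $U$. The probabilists' Hermite polynomials satisfy $\E[\mathrm{He}_i(W)\mid U]=U^i$. Expanding $\prod_lk_0(a_l,u)$ in powers of $u$ and replacing $u^i$ by $\mathrm{He}_i(w)$ gives symmetric, polynomially bounded bridge functions of all orders.

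We check assumption \ref{a:anchor} with $\rho(a)=1\{a=1\}/P(A=1)-1\{a=0\}/P(A=0)$. Then $\tau(u)=k_0(1,u)-k_0(0,u)$ is affine and injective, and part 2 holds. Every conditional law of $A$ given $U$ is equivalent to $\mu_A$, so $P_{A,U}\ll P_A\otimes P_U$. For bounded $\psi$ and $d\in\{1,2\}$, the function $q_{d,\psi}=\psi(S)(1\{D=d\}-1\{D=0\})$ is balanced. With $\Phi$ the normal distribution function,
\[
\E[q_{1,\psi}\,g(A,U)]=\tfrac13\E[\psi(S)\Phi(U)\{g(1,U)-g(0,U)\}].
\]
Completeness of $S$ now gives part 1.

Let $g$ be as in part 3, where conditioning on $\tau(U)$ is the same as conditioning on $U$. Using $q_{1,1}$ gives $g(1,U)=g(0,U)$. Using $q_{2,\psi}$ for indicators of rational intervals gives $\E[g(s+u+\eta,u)]=g(0,u)$ for almost all $(s,u)$. The normal location family is complete, so $g(a,u)=g(0,u)$ for Lebesgue almost all $(a,u)$. Hence $g(A,U)=g(0,U)$, and theorem \ref{t:anchor} applies.

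Finally, $\E[U\mid Z]=\E[W\mid Z]=S/2$ and $\E[A\mid S,D=2]=3S/2$. So $f(a,w)=(a-3w)1\{a\notin\{0,1\}\}$ has $\E[f(A,W)\mid Z]=\E[\bar f(A,U)\mid Z]=0$, while $\bar f(A,U)$ is not almost surely zero. Any multiple of $f$ can be added to a solution of \eqref{eq:first}, and $\Lambda(f)=5/2$ for $\pi=1_{[2,3]}$.
\end{proof}

\subsection{Proofs of sufficiency in the discrete model}

Label the treatments $0,\dots,n$, where $n=d_A-1$. Write $p_z(g)=\sum_{a,u}p(z,a,u)g(a,u)$ and $p(z,u)=\sum_ap(z,a,u)$. By lemma \ref{l:transfer}, $\B$ is the orthogonal complement of the vectors $p(\cdot,u)$. Hence
\begin{equation}\label{eq:N}
g\in\N\iff\text{there is a function $b(u)$ with }p_z(g+b)=0\text{ for all }z.
\end{equation}

\begin{proof}[Proof of theorem \ref{t:upper}, part 1]
It suffices to verify assumption \ref{a:restr} for almost every $p$. Indeed, in any model with the same observed distribution, proxy completeness forces the confounder to have at most $d_W$ values. By theorem \ref{t:product}, some product solution returns that model's effect, and every product solution returns $J$.

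If $d_Z\ge d_Ad_U$, the map $g\mapsto(p_z(g))_z$ is injective for almost every $p$, and \eqref{eq:N} gives the claim. Now let $d_Z>s:=d_A+2d_U-2$. If assumption \ref{a:restr} fails, every $p_z$ annihilates some common nonzero function
\begin{equation}\label{eq:gxi}
g_\xi(a,u)=\ell(u)\{\lambda(a)-k_0(a,u)\}+b(u),\qquad\xi=(\ell,\lambda,b),
\end{equation}
with $\ell\ne0$. Rescale so that $\ell(v)=1$ for some $v$. Replacing $(\lambda,b)$ by $(\lambda+b(v),\,b-b(v)\ell)$ leaves $g_\xi$ unchanged and makes $b(v)=0$. Then $\xi$ has $s$ free coordinates.

Fix $v$ and a cell $(a,u)$. Where $g_\xi(a,u)\ne0$, the equations $p_z(g_\xi)=0$ express the $d_Z$ numbers $p(z,a,u)$ as smooth functions of $\xi$ and the other entries of $p$. The real arrays $p$ so obtained form a smooth image of an open set of dimension $d_Zd_Ad_U-d_Z+s<d_Zd_Ad_U$, which is a null set. The union over the finitely many choices of $v$ and $(a,u)$ is null and invariant under scaling. Its intersection with the probability simplex is therefore null in the simplex.
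\end{proof}

Part 2 needs one example in which the linear system has full rank.

\begin{lemma}\label{l:alg}
Let $n,K\ge1$. There are real $n\times K$ matrices $\delta,T_1,\dots,T_{K+n}$ with the following property for every finite $r\ge K$. Suppose $x_0=0$, the arrays $x_j(a_1,\dots,a_j,u)$ are symmetric in $a_1,\dots,a_j\in\{1,\dots,n\}$, and
\begin{equation}\label{eq:T}
\sum_{a=1}^n\sum_{u=1}^KT_i(a,u)\{x_{j+1}(\ba,a,u)-\delta(a,u)x_j(\ba,u)\}=0
\end{equation}
for all $i$, $0\le j<r$ and $\ba\in\{1,\dots,n\}^j$. Then $x_1=\dots=x_r=0$.
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $N=K+n-1$, choose distinct reals $t_1,\dots,t_N$, and put $F(t)=\prod_i(t-t_i)$. For each $I\subset\{1,\dots,N\}$ with $|I|=K-1$, let
\[
\ell_I(t)=\prod_{i\in I}(t-t_i),\qquad\lambda_I=F/\ell_I .
\]
Let $\mathcal P_m$ denote the polynomials of degree at most $m$, and let $I_u=\{1,\dots,K\}\setminus\{u\}$. The $\ell_{I_u}$ are multiples of Lagrange polynomials and form a basis of $\mathcal P_{K-1}$. Define $\delta$ by $\lambda_{I_u}(t)=t^n+\sum_{a=1}^n\delta(a,u)t^{n-a}$.

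For $i\le N$, the bilinear form $B_i(\lambda,\ell)=\lambda(t_i)\ell(t_i)$ on $\mathcal P_n\times\mathcal P_{K-1}$ vanishes at every $(\lambda_I,\ell_I)$. We also need a form $B_{N+1}$ that vanishes at $(\lambda_I,\ell_I)$ exactly when $I$ is one of the $I_u$. Suppose $\lambda_I\otimes\ell_I=\sum_u\alpha_u\lambda_{I_u}\otimes\ell_{I_u}$, and write $\ell_I=\sum_u\beta_u\ell_{I_u}$. Then $\beta_u\lambda_I=\alpha_u\lambda_{I_u}$ for all $u$. Some $\beta_u$ is nonzero, so $I=I_u$. Hence, among the forms that vanish at the $K$ chosen pairs, those that vanish at a given further pair are a proper subspace. Take $B_{N+1}$ outside these finitely many subspaces.

Put $T_i(a,u)=B_i(t^{n-a},\ell_{I_u})$ for $i\le N+1$. Since $B_i(\lambda_{I_u},\ell_{I_u})=0$,
\begin{equation}\label{eq:B0}
B_i(t^n,\ell_{I_u})=-\sum_{a=1}^nT_i(a,u)\delta(a,u).
\end{equation}

\textbf{The case $r=K$.} For $\ba\in\{0,\dots,n\}^K$ with $j$ nonzero entries, let $x(\ba,u)$ be $x_j$ evaluated at those entries and $u$. Define
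\[
X(s_1,\dots,s_K;t)=\sum_{\ba,u}x(\ba,u)\,s_1^{n-a_1}\cdots s_K^{n-a_K}\,\ell_{I_u}(t).
\]
This polynomial is symmetric in the $s_l$, has degree at most $n$ in each of them, and has degree at most $K-1$ in $t$. By \eqref{eq:B0}, the equations \eqref{eq:T} say that each $B_i$, applied in the variables $(s_K,t)$, annihilates $X$.

Let $\mathcal V$ be the space of all polynomials with this symmetry and these degrees that $B_1,\dots,B_N$ annihilate. For $X\in\mathcal V$, the polynomial $X(s_1,\dots,s_{K-1},t;t)$ has degree at most $N$ in $t$ and vanishes at $t_1,\dots,t_N$. So it equals $F(t)\,y(s_1,\dots,s_{K-1})$, where $y$ is symmetric and of degree at most $n$ in each variable.

The linear map $X\mapsto y$ is injective. If $y=0$, then by symmetry $X$ is divisible by $\prod_{l=1}^K(t-s_l)$. Its degree in $t$ is below $K$, so $X=0$. Thus $\dim\mathcal V\le\binom{n+K-1}{K-1}=\binom N{K-1}$.

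The $\binom N{K-1}$ polynomials $X_I=\ell_I(t)\prod_{l\le K}\lambda_I(s_l)$ lie in $\mathcal V$, and their images are $y_I=\prod_{l<K}\lambda_I(s_l)$. The value of $y_I$ at $(t_i)_{i\in I'}$ is nonzero exactly when $I'=I$. So the $y_I$ are linearly independent, and the $X_I$ are a basis of $\mathcal V$.

Write $X=\sum_Ic_IX_I$. Applying $B_{N+1}$ gives $\sum_Ic_IB_{N+1}(\lambda_I,\ell_I)y_I=0$, so $c_I=0$ unless $I$ is one of the $I_u$. The coefficient of $s_1^n\cdots s_K^n$ in $X$ is then $\sum_uc_{I_u}\ell_{I_u}(t)$. It vanishes because $x_0=0$. Hence $X=0$.

\textbf{The case $r>K$.} We already have $x_1=\dots=x_K=0$. Suppose $x_j=0$ with $K\le j<r$, and fix $j+1-K$ treatment arguments of $x_{j+1}$. The remaining array, with zero arrays at all lower orders, solves the system of order $K$. So $x_{j+1}=0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:upper}, part 2]
Let $g$ solve \eqref{eq:lat1}--\eqref{eq:lat2}. Obtain $x_j$ from $g_j$ by applying the difference $f(a)\mapsto f(a)-f(0)$ in every treatment argument. Put $x_0=0$ and $\delta(a,u)=k_0(a,u)-k_0(0,u)$. The $x_j$ are symmetric, and we must show that $x_1=0$.

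Take these differences in the $j$ free arguments of \eqref{eq:lat2}. Since $\N$ contains all functions of $u$, it follows that $(a,u)\mapsto x_{j+1}(\ba,a,u)-\delta(a,u)x_j(\ba,u)$ lies in $\N$. For $j=0$ the same follows from \eqref{eq:lat1}. By \eqref{eq:N}, there are $b_j(\ba,u)$ with
\[
\sum_{a\ge1,\,u}p(z,a,u)\{x_{j+1}(\ba,a,u)-\delta(a,u)x_j(\ba,u)\}+\sum_up(z,u)b_j(\ba,u)=0
\]
for all $z$, $0\le j<r$ and $\ba\in\{1,\dots,n\}^j$. This is a homogeneous linear system in $b$ and the symmetric arrays $x$. Its maximal minors are polynomials in $(p,\delta)$ that are homogeneous in $p$. It therefore has full column rank for almost every $\theta$ if it does for one real $(p,\delta)$, whose entries need not be probabilities.

The numbers $p(z,u)$ and $p(z,a,u)$, $a\ge1$, are free coordinates. For $z\le d_U$, take $p(z,u)=1\{z=u\}$ and $p(z,a,u)=0$ for $a\ge1$. This forces $b=0$. For the other $z$, take $p(z,u)=0$. Split the confounder values into $\lceil d_U/r\rceil$ blocks of size at most $r$. For a block of size $K$, take $\delta$ from lemma \ref{l:alg}, and assign its matrices $T_i$, extended by zero outside the block, to $K+n$ instrument values. This uses $2d_U+n\lceil d_U/r\rceil$ values in total, and lemma \ref{l:alg} gives $x=0$ on every block.
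\end{proof}

\subsection{Proofs of sharpness in the discrete model}

Let $\varphi$ be the density proportional to $\sum_{l=-1}^1\sin^4(x+l)/(x+l)^4$. It is even and comparable to $(1+|x|)^{-4}$, its derivative is $O((1+|x|)^{-4})$, and its characteristic function $\hat\varphi$ vanishes outside $[-4,4]$. By the mean value theorem, $|\varphi(x-y)-\varphi(x)|\le C|y|(1+|y|)^4\varphi(x)$. Put $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$. For any constant $c$, and any real Schwartz function $\gamma$ with integral one, it follows that
\begin{equation}\label{eq:wide}
\frac{\varphi_\sigma(\cdot-c)}{\varphi_\sigma}\to1\quad\text{and}\quad\frac{\gamma*\varphi_\sigma}{\varphi_\sigma}\to1\qquad\text{uniformly as }\sigma\to\infty.
\end{equation}
Let $\mathcal S_\sigma(\theta)$ be the model with parameter $\theta$ in which $\varepsilon\sim\varphi_\sigma$ is independent of $(A,Z,U,W)$. It is graphical. The next lemma turns matching first moments into matching distributions. It does not use the rank of $M$, and allows $d_W=1$.

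\begin{lemma}\label{l:real}
Let $\theta=(p,M,k_0)$ and $\theta'=(p',M',k')$ have positive probabilities, and let $m'$ satisfy $\sum_wM'(u,w)m'(u,w)=0$ for all $u$. Suppose that $k'(\cdot,1)-k'(\cdot,2)$ is not constant, and that for all values of the free indices
\begin{align}
\sum_up'(z,a,u)M'(u,w)&=\sum_up(z,a,u)M(u,w),\label{eq:m0}\\
\sum_{a,u}p'(z,a,u)M'(u,w)\{k'(a,u)+m'(u,w)\}&=\sum_{a,u}p(z,a,u)M(u,w)k_0(a,u).\label{eq:m1}
\end{align}
Then for all large $\sigma$, some graphical model with parameter $\theta'$ satisfies assumption \ref{a:icc} and has the same observed distribution as $\mathcal S_\sigma(\theta)$. In it, the density of $Y$ given $(A,Z,U,W)$ is $\varphi_\sigma\cdot(1+o(1))$ uniformly.
\end{lemma}

\begin{proof}
\textbf{Matching transforms near zero.} Fix $(z,w)$. Write $\alpha_{au}=p'(z,a,u)M'(u,w)$ and $E_{au}(t)=\exp(it\{k'(a,u)+m'(u,w)\})$, and let
\[
v_a(t)=\sum_up(z,a,u)M(u,w)e^{itk_0(a,u)}-\sum_u\alpha_{au}E_{au}(t).
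\]
By \eqref{eq:m0}, $v_a(0)=0$. By \eqref{eq:m1}, $\sum_av_a$ has derivative zero at 0. Choose $a_0,a_1$ at which $k'(\cdot,1)-k'(\cdot,2)$ differs, and set
\[
s(t)=\frac{\sum_av_a/E_{a1}}{E_{a_12}/E_{a_11}-E_{a_02}/E_{a_01}}.
\]
The numerator is $O(t^2)$ and the denominator has a simple zero at 0. So $s$ is analytic near 0, with $s(0)=0$. Define
\[
y_{a2}=s\,(1\{a=a_1\}-1\{a=a_0\}),\qquad y_{a1}=(v_a-E_{a2}y_{a2})/E_{a1},\qquad y_{au}=0\quad(u\ge3).
\]
Then $y_{au}(0)=0$, $\sum_ay_{au}=0$ and $\sum_uE_{au}y_{au}=v_a$.

\textbf{Densities.} The function $\chi_{au}=1+y_{au}/\alpha_{au}$ satisfies $\chi_{au}(-t)=\overline{\chi_{au}(t)}$. After multiplication by a smooth even cutoff that equals one near 0, it is the Fourier transform of a real Schwartz function $\gamma$ with integral one. Put $f_{azuw}=\gamma*\varphi_\sigma$ and write $f_{azuw}=\varphi_\sigma\cdot(1+\kappa_{azuw})$. By \eqref{eq:wide}, $\sup|\kappa_{azuw}|\to0$.

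For large $\sigma$, the cutoff equals one on the support of $\hat\varphi(\sigma t)$. So $f_{azuw}$ is a density with characteristic function $\chi_{au}(t)\hat\varphi(\sigma t)$. Since $\sum_ay_{au}=0$, we obtain
\begin{equation}\label{eq:cent}
\sum_ap'(a\mid z,u)\kappa_{azuw}=0,\qquad\int\kappa_{azuw}\,\varphi_\sigma=0.
\end{equation}

\textbf{The model.} Draw $U$ from its law under $p'$. Given $U=u$, draw $Z$, $W$ and $\tilde U$ independently, the first two according to $\theta'$. Let $\tilde U=((a_z)_z,(e_w)_w)$ have density
\[
\prod_zp'(a_z\mid z,u)\prod_w\varphi_\sigma(e_w)\,\Big[1+\sum_{z,w}\kappa_{a_zzuw}(e_w)\Big].
\]
This is positive for large $\sigma$. By \eqref{eq:cent} it integrates to one, each $e_w$ has density $\varphi_\sigma$, and each pair $(a_z,e_w)$ has density $p'(a\mid z,u)f_{azuw}(e)$.

Set $A=a_Z$, $\varepsilon=m'(U,W)+e_W$ and $Y(a)=k'(a,U)+\varepsilon$. The model is graphical, has parameter $\theta'$, and satisfies $\E[\varepsilon\mid Z,U]=0$. Moreover,
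\[
\E[e^{itY}1\{A=a,Z=z,W=w\}]=\hat\varphi(\sigma t)\sum_uE_{au}(\alpha_{au}+y_{au})=\hat\varphi(\sigma t)\sum_up(z,a,u)M(u,w)e^{itk_0(a,u)},
\]
as in $\mathcal S_\sigma(\theta)$. The last claim follows from \eqref{eq:wide}.
\end{proof}

From now on, $\xi=(\ell,\lambda,b)$ is normalised by $\ell(1)=1$ and $b(1)=0$, and $g_\xi$ is given by \eqref{eq:gxi}. Let $\mathbf e_u$ be the unit vectors of $\R^{d_U}$. Let $R$ be the matrix whose first column is $\ell$ and whose column $u\ge2$ is $(1-\ell(u))\mathbf e_u$, so that $R\one=\one$. Let $P_a=(p(z,a,u))_{z,u}$.

\begin{lemma}\label{l:rival}
Suppose that $p_z(g_\xi)=0$ for all $z$, that $R$ is invertible, that all $P_aR$ and $R^{-1}M$ have positive entries, and that $\lambda-k_0(\cdot,2)$ is not constant. Then for large $\sigma$, some graphical model that satisfies assumptions \ref{a:icc} and \ref{a:joint} has the observed distribution of $\mathcal S_\sigma(\theta)$ and the effect $J+\Lambda(g_\xi)$.
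\end{lemma}

\begin{proof}
Put $P_a'=P_aR$ and $M'=R^{-1}M$. These are valid probabilities because $R\one=\one$, the rank of $M'$ is $d_U$, and \eqref{eq:m0} holds. Let $\Delta_a=\operatorname{diag}(k_0(a,\cdot))$, and obtain $\Delta_a'$ by replacing its first diagonal entry with $\lambda(a)$. With $g_a=g_\xi(a,\cdot)$, a comparison of columns gives $R\Delta_a'-\Delta_aR=(g_a-b)\mathbf e_1^\top$. So for $C=R^{-1}b\,\mathbf e_1^\top M'$,
\begin{equation}\label{eq:key}
R(\Delta_a'M'+C)=\Delta_aM+g_a\mathbf e_1^\top M'.
\end{equation}
Define $k'(a,u)=\Delta_a'(u,u)+(C\one)(u)$ and $m'(u,w)=C(u,w)/M'(u,w)-(C\one)(u)$. Then $m'$ is centred as lemma \ref{l:real} requires, and $\Delta_a'M'+C$ has entries $M'(u,w)\{k'(a,u)+m'(u,w)\}$.

Multiply \eqref{eq:key} by $P_a$ and sum over $a$. Since $\sum_aP_ag_a=0$, this gives \eqref{eq:m1}. Also, $k'(\cdot,1)-k'(\cdot,2)$ differs from $\lambda-k_0(\cdot,2)$ by a constant. So lemma \ref{l:real} applies.

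Finally, multiply \eqref{eq:key} by the row vector $(P(U=u))_u$ on the left and by $\one$ on the right. The mean of $Y(a)$ in the new model is then seen to be $\E k_0(a,U)+\E g_\xi(a,U)$, with expectations under $\theta$.
\end{proof}

\begin{lemma}\label{l:indep}
Let $V$ be a space of functions of $(a,u)$ with $\dim V>d_Z$ that contains all functions supported on $u=1$. For almost every $p$, the functionals $p_1,\dots,p_{d_Z},\Lambda$ are linearly independent on $V$.
\end{lemma}

\begin{proof}
The relevant minors are polynomials in $p$, so one real example with entries summing to one is enough. Choose a positive law of $(A,U)$ for which $P(A=\cdot,U=1)$ is not proportional to $\pi$. This fixes $\Lambda$ and $\sum_zp_z$, and they are independent on the functions supported on $u=1$. Choose $p_1,\dots,p_{d_Z-1}$ to extend them to an independent family on $V$, and define $p_{d_Z}$ by subtraction.
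\end{proof}

\begin{proof}[Proof of theorem \ref{t:lower}]
\textbf{Part 1.} For almost every $k_0$, none of the functions $k_0(\cdot,1)-k_0(\cdot,u)$, $u\ge2$, is constant. At $\xi_0=(\mathbf e_1,k_0(\cdot,1),0)$ we have $g_{\xi_0}=0$ and $R=I$. The derivative of $\xi\mapsto g_\xi$ there is
\[
\dot\ell(u)\{k_0(a,1)-k_0(a,u)\}+1\{u=1\}\dot\lambda(a)+\dot b(u),\qquad\dot\ell(1)=\dot b(1)=0.
\]
It is injective. Its image has dimension $d_A+2d_U-2>d_Z$ and contains all functions supported on $u=1$. By lemma \ref{l:indep}, for almost every $p$ the map $\xi\mapsto((p_z(g_\xi))_z,\Lambda(g_\xi))$ is a submersion at $\xi_0$. Hence there are $\xi$ arbitrarily close to $\xi_0$ with all $p_z(g_\xi)=0$ and $\Lambda(g_\xi)\ne0$. The other hypotheses of lemma \ref{l:rival} hold near $\xi_0$ by continuity.

\textbf{Part 2.} Write $k_u=k_0(\cdot,u)$. Since $d_A\ge3$, we can choose $k_0$ such that $1,k_1,k_2$ are linearly independent, no $k_u$ is constant, $k_1$ takes both signs, and $\sum_a\pi(a)k_1(a)\ne0$. Let $\xi^*=(\ell^*,0,0)$ with $\ell^*=\mathbf e_1+\frac12\mathbf e_2$, and let $g^*=g_{\xi^*}=-\ell^*k_0$. The derivative of $g_\xi$ at $\xi^*$ is
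\[
\dot g(a,u)=-\dot\ell(u)k_u(a)+\ell^*(u)\dot\lambda(a)+\dot b(u).
\]
Suppose $\dot g=cg^*$. At $u=1$ this gives $\dot\lambda=-ck_1$. At $u=2$, the coefficient of $k_1$ then gives $c=0$. Thus $\dot\lambda=0$, and $\dot\ell=\dot b=0$ because no $k_u$ is constant. So the image $V^*$ of the derivative has dimension $d_Z$ and does not contain $g^*$.

Let $\mathcal L$ be the linear space of real arrays $p$ with $p_z(g^*)=0$ for all $z$. It contains positive arrays, because $g^*$ takes both signs. Two homogeneous polynomials are nonzero on $\mathcal L$. The first is the determinant of $(p_z)_z$ on $V^*$, since $g^*\notin V^*$ leaves the restrictions of the $p_z$ to $V^*$ free. The second is $\Lambda(g^*)=\sum_zp_z(G)$, where $G(u)=\sum_a\pi(a)g^*(a,u)$. Indeed, $G$ is nonzero and constant in $a$, so it is not a multiple of $g^*$.

Choose a positive probability array $p\in\mathcal L$ at which neither polynomial vanishes. Choose a positive stochastic matrix $M'$ of rank $d_U$ and put $M=RM'$, with $R$ built from $\ell^*$. This $R$ is nonnegative and invertible. So $\theta^*=(p,M,k_0)$ is a valid parameter, and $(\theta^*,\xi^*)$ satisfies the hypotheses of lemma \ref{l:rival}. By the implicit function theorem, the equations $p_z(g_\xi)=0$ have a solution near $\xi^*$ for every $\theta$ near $\theta^*$. The other hypotheses, and $\Lambda(g_\xi)\ne0$, persist by continuity.

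\textbf{Part 3.} By lemma \ref{l:indep} with $V$ the whole space, for almost every $p$ there is a $g$ with all $p_z(g)=0$ and $\Lambda(g)\ne0$. It is not a function of $u$ alone, since $\E g(A,U)=0$ would then force $\Lambda(g)=0$. Relabel so that $g(\cdot,2)$ is not constant. Take $\ell=(1,\epsilon,\dots,\epsilon)$, $\lambda=0$, $b=0$ and $k_0=-g/\ell$. Then $g_\xi=g$, and lemma \ref{l:rival} applies for small $\epsilon>0$.

\textbf{Part 4.} Take $g$ as in part 3 and put $k'=k_0+\epsilon g$. For almost every $k_0$ and small $\epsilon\ne0$, the function $k'(\cdot,1)-k'(\cdot,2)$ is not constant. Apply lemma \ref{l:real} with a constant proxy, $p'=p$ and $m'=0$. It gives a law of $(Y,A,Z,U)$ under which $\varepsilon=Y-k'(A,U)$ is centred and independent of $(Z,U)$, and $(Y,A,Z)$ is distributed as in $\mathcal S_\sigma(\theta)$.

It remains to attach $W$. Fix $(a,z)$. Let $f'_u$ be the density of $Y$ given $(a,z,u)$ under the new law. Let $f_w$ be the density of $Y$ given $(a,z,w)$ in $\mathcal S_\sigma(\theta)$, and let $\omega_{uw}=p(u\mid a,z)M(u,w)$. Define the density of $(Y,U,W)$ given $(a,z)$ as
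\[
\omega_{uw}f'_u(y)+\frac1{d_U}\sum_v\omega_{vw}\{f_w(y)-f'_v(y)\}.
\]
It is positive for large $\sigma$, because every $f_w$ and $f'_v$ equals $\varphi_\sigma\cdot(1+o(1))$ uniformly. Its integral over $y$ is $\omega_{uw}$, so proxy exclusion and proxy completeness hold. Its sum over $u$ is the observed density of $(Y,W)$ given $(a,z)$. In its sum over $w$ the second term cancels, because both models give $Y$ the same law given $(a,z)$. So the new law of $(Y,A,Z,U)$ is preserved. The resulting model has $Y(a)\CI Z\mid U$ and the effect $J+\epsilon\Lambda(g)\ne J$.
\end{proof}

\end{document}
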